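\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\HP}{H^{\mathrm{Poi}}}

\begin{document}

\title{The Poisson rate of entropy growth is the slowest among power series families with non-decreasing min-entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All R\'enyi entropies of the Poisson distribution increase with the intensity $\lambda$, and they grow like $\frac12\log\lambda$. We show that such monotonicity cannot be combined with slower growth. For any family $p_k(\lambda)\propto a_k\lambda^k$, if the min-entropy is non-decreasing on $[\lambda_1,\lambda_2]$ and is at least $\log2$ there, then it gains at least $\frac12\log(\lambda_2/\lambda_1)-C$ on this interval, where $C$ is an absolute constant. Among log-concave families whose R\'enyi entropies are all non-decreasing, the Poisson family asymptotically minimises the entropy of every positive order for a given large mean. This is false without log-concavity. Finally, up to a shift, the Poisson family is the only power series family with unbounded mean in which the integer part of the mean is always a mode.

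\textbf{Keywords:} R\'enyi entropy, min-entropy, Poisson distribution, power series distribution, maximum term, Hellinger distance.
\end{abstract}

\section{Introduction}

Many models for counts have the form $p_k(\lambda)\propto a_k\lambda^k$. Examples are the Poisson, negative binomial and Conway--Maxwell--Poisson laws, and the stationary laws of birth-and-death queues with arrival intensity $\lambda$. If entropy is to serve as an indicator of intensity in such a model, it should increase with $\lambda$. For the Poisson distribution, Braiman, Malyarenko, Mishura and Rudyk \cite{bmmr} proved this for Shannon entropy and for R\'enyi entropy of every order. Their key lemma says that the sum of any fixed number of the largest Poisson probabilities decreases in $\lambda$. Their computation also shows that there is nothing to spare: the right derivative of each such sum vanishes at infinitely many points. This suggests that the Poisson family is extremal among all families for which their theorem holds.

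Subsequent work has varied the entropy or the property under study. Finkelshtein, Malyarenko, Mishura and Ralchenko \cite{fmmr} extended the monotonicity to Tsallis and Sharma--Mittal entropies of the Poisson law, and showed that it can fail for generalised R\'enyi entropies. Other classical distributions are considered in \cite{bmr}. For concavity and higher derivatives, see \cite{rasa} and, for Bernoulli sums, \cite{wang}. The best known extremal property of the Poisson law is that it \emph{maximises} Shannon entropy among ultra log-concave laws with a given mean \cite{johnson}. In the class considered here it is, asymptotically, a minimiser.

The question also has a history in function theory. The largest probability equals the maximum term of the series $\sum a_k\lambda^k$ divided by its sum. Erd\H{o}s conjectured that, for a transcendental entire function, the ratio of the maximum term to the maximum modulus can have no limit other than $0$. Clunie and Hayman \cite{ch} disproved this in general. For non-negative coefficients it is true, a result attributed to Clunie. Thus a non-decreasing min-entropy on a half-line must tend to infinity. We know of no earlier lower bound for its rate of growth.

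Our purpose is to find the sharp bound. In Section 2 we prove, with no regularity assumption on $(a_k)$, that a non-decreasing min-entropy which has reached $\log 2$ grows at least like $\frac12\log\lambda$. In particular, the theorem of \cite{bmmr} extends to no family with $(k!\,a_k)^{1/k}\to0$. In Section 3 we assume log-concavity and obtain an asymptotic bound in terms of the mean, with the exact additive constant for every order. In Section 4 we show that, among families with unbounded mean, the differential inequality behind these results is an identity only for shifted Poisson laws. Section 5 gives a large class of families satisfying our assumptions, and examples showing what goes wrong without them. The Appendix contains two auxiliary lemmas.

\section{Lower bound for the entropy as a function of the intensity parameter $\lambda$}

Let $a_k\ge0$, $k\ge0$, be numbers of which at least two are positive, and let $Z(\lambda)=\sum_k a_k\lambda^k$ have radius of convergence $R\in(0,\infty]$. The corresponding \emph{power series family} is
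\[
P\{\xi_\lambda=k\}=p_k(\lambda)=\frac{a_k\lambda^k}{Z(\lambda)},\qquad 0<\lambda<R.
\]
Its mean is denoted by $m(\lambda)$, and its R\'enyi entropy is
\[
H_\alpha(\lambda)=\frac1{1-\alpha}\log\sum_kp_k^\alpha(\lambda),\qquad \alpha>0,\ \alpha\ne1.
\]
The limiting cases are Shannon entropy $H_1$ and the min-entropy $H_\infty=-\log\max_kp_k$. Recall that $H_\alpha$ decreases to $H_\infty$ as $\alpha\to\infty$. Hence $H_\infty$ is non-decreasing in $\lambda$ whenever all entropies of finite order are.

We write $\HP_\alpha$ for the entropies of the Poisson family. As $\lambda\to\infty$,
\begin{equation}\label{poi}
\HP_\alpha(\lambda)=\tfrac12\log(2\pi\lambda)+\gamma_\alpha+o(1),\qquad \gamma_\alpha=\frac{\log\alpha}{2(\alpha-1)},
\end{equation}
where $\gamma_1=\frac12$ and $\gamma_\infty=0$. This is \cite[Proposition 3.3]{fmmr} for $\alpha\ne1,\infty$, \cite{evans} for $\alpha=1$, and Stirling's formula for $\alpha=\infty$.

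We work in the variable $t=\log\lambda$, and all intervals of values of $t$ are understood to lie in $(-\infty,\log R)$. Put
\begin{gather*}
K(t)=\log Z(e^t),\qquad L(t)=\max_k(\log a_k+kt),\\
h(t)=K(t)-L(t)=H_\infty(e^t),\qquad N(t)=e^{h(t)}.
\end{gather*}
Then $K'$, $K''$ and $K'''$ are the mean, the variance and the third central moment. The function $L$ is convex and piecewise linear, with finitely many break points in each compact interval. Away from them, its slope $\nu(t)$ is the unique mode, and $h'=K'-\nu$. Since $\nu$ is an integer, on any interval where $h$ is non-decreasing we have
\begin{equation}\label{frac}
h'(t)\ge\{K'(t)\}\quad\text{almost everywhere},
\end{equation}
where $\{x\}$ is the fractional part of $x$. For the Poisson family this is an equality.

We want to show that $\{K'\}$ has average $\frac12$. The obstacle is that, for irregular coefficients, the variance may change abruptly, and the mean may then linger just above an integer. So we first prove that slow monotone growth of $h$ forces regularity. Put
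\[
D(t,u)=K(t+u)+K(t-u)-2K(t),\qquad u>0.
\]
The two numbers $K(t\pm u)-K(t)\mp uK'(t)$ are non-negative and add up to $D(t,u)$. If $D(t,u)\le1$, it follows that $\E\exp(u|\xi_{e^t}-K'(t)|)\le2e$. Therefore
\begin{equation}\label{third}
D(t,u)\le1\quad\Longrightarrow\quad |K'''(t)|\le12e\,u^{-3}.
\end{equation}
By Lemma \ref{lemA1}, we also have
\begin{equation}\label{var}
K''\ge\frac{N^2-1}{12},\qquad\text{and so}\quad K''\ge\frac{N^2}{16}\ \text{ if }N\ge2.
\end{equation}
In this section $c_0=e^{-19}$, and $C$ denotes absolute constants that may change from line to line.

\begin{lemma}\label{key}
Let $h$ be non-decreasing on $[s,s']$, with $h(s')-h(s)\le c_0/N(s)$. Then $D(t,u)\le1$ whenever $[t-4u,t+4u]\subset[s,s']$.
\end{lemma}

\begin{proof}
Suppose that $D(t,u)>1$. We begin with a standard point-picking argument. If $D(t',u/2)>1$ for some $t'$ with $|t'-t|\le2u$, replace $(t,u)$ by $(t',u/2)$ and repeat. The intervals $[t-4u,t+4u]$ are nested. The procedure stops, because $D(t,u)\le u^2\max_{[s,s']}K''$. For the final pair we have $D(t,u)>1$ and
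\[
D(t,2u)=\sum_{j=-3}^3(4-|j|)\,D\Bigl(t+\frac{ju}2,\frac u2\Bigr)\le16.
\]
Since $h$ is non-decreasing and varies by at most $1$ on $[s,s']$, this gives
\begin{equation}\label{L17}
L(t+2u)+L(t-2u)-2L(t)\le17.
\end{equation}

Let the break points of $L$ divide $[t-u,t+u]$ into $n$ pieces. The modes on different pieces are different; let $k$ be one of them. The function $f(x)=L(x)-\log a_k-kx$ is convex and non-negative, and vanishes somewhere in $[t-u,t+u]$. If it vanishes in $[t,t+u]$, convexity gives $f(t-2u)\ge3f(t)$. Otherwise it gives $f(t+2u)\ge3f(t)$. In both cases \eqref{L17} implies $f(t)\le17$. Hence
\[
p_k(e^t)=e^{-f(t)-h(t)}\ge e^{-18}/N(s).
\]
Summing over these $n$ modes, we get $n\le e^{18}N(s)$.

Now consider the Hellinger distance $\rho$. For $x<y$,
\[
\rho^2(x,y)=\sum_k\Bigl(\sqrt{p_k(e^x)}-\sqrt{p_k(e^y)}\Bigr)^2
=2-2\exp\Bigl(-\frac12D\Bigl(\frac{x+y}2,\frac{y-x}2\Bigr)\Bigr).
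\]
If $[x,y]$ is one of the $n$ pieces, then $L$ is affine on it, and so
\[
\rho^2(x,y)\le h(x)+h(y)-2h\Bigl(\frac{x+y}2\Bigr)\le h(y)-h(x).
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
2-2e^{-1/2}<\rho^2(t-u,t+u)\le n\bigl(h(s')-h(s)\bigr)\le e^{18}c_0=e^{-1}.
\]
This is a contradiction, since $2-2e^{-1/2}>0.78$.
\end{proof}

\begin{lemma}\label{equi}
There is an absolute constant $N_0\ge2$ with the following property. Let $N=N(s)\ge N_0$ and $\delta=c_0/N$. If $h$ is non-decreasing on $[s,s+\delta]$ and $h(s+\delta)-h(s)\le\delta$, then
\[
\left|\int_s^{s+\delta}\{K'(t)\}\,dt-\frac\delta2\right|\le C\delta N^{-1/3}.
\]
\end{lemma}

\begin{proof}
For $t\in(s,s+\delta)$, let $d(t)$ be the distance from $t$ to the nearer endpoint. Lemma \ref{key} with $u=d(t)/4$ and \eqref{third} give $|K'''(t)|\le Cd(t)^{-3}$. By \eqref{var}, $K''(t)\ge N^2/16$.

Put $w=N^{-4/3}$, so that $w<\delta/2$ if $N_0$ is large. The function $B(x)=\frac12(\{x\}^2-\{x\})$ is bounded and continuous, and $B'(x)=\{x\}-\frac12$ for non-integer $x$. Integration by parts gives
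\[
\int_{s+w}^{s+\delta-w}\Bigl(\{K'\}-\frac12\Bigr)dt
=\left[\frac{B(K')}{K''}\right]_{s+w}^{s+\delta-w}+\int_{s+w}^{s+\delta-w}\frac{B(K')K'''}{(K'')^2}\,dt.
\]
The right-hand side is at most $CN^{-2}+CN^{-4}w^{-2}\le CN^{-4/3}$ in absolute value. The two omitted intervals contribute at most $w$. It remains to note that $N^{-4/3}=\delta N^{-1/3}/c_0$.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for every power series family. If $H_\infty$ is non-decreasing on $[\lambda_1,\lambda_2]\subset(0,R)$ and $\max_kp_k(\lambda_1)\le\frac12$, then
\begin{equation}\label{mainineq}
H_\infty(\lambda_2)-H_\infty(\lambda_1)\ge\frac12\log\frac{\lambda_2}{\lambda_1}-C\Bigl(\max_kp_k(\lambda_1)\Bigr)^{1/3}.
\end{equation}
The coefficient $\frac12$ of the logarithm is the best possible.
\end{theorem}

\begin{proof}
Put $t_i=\log\lambda_i$. Enlarge $N_0$ so that $CN_0^{-1/3}\le\frac16$ for the constant $C$ of Lemma \ref{equi}.

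First let $N(t_1)\ge N_0$. Define $s_0=t_1$, $\delta_j=c_0/N(s_j)$ and $s_{j+1}=s_j+\delta_j$, for as long as these points do not exceed $t_2$. Since $\delta_j\ge c_0/N(t_2)$, there is a last point $s_n$, and $t_2-s_n\le c_0/N(t_1)$. For $j<n$,
\begin{equation}\label{step}
h(s_{j+1})-h(s_j)\ge\delta_j\Bigl(\frac12-CN(s_j)^{-1/3}\Bigr)\ge\frac{\delta_j}3.
\end{equation}
Indeed, this is clear if the left-hand side exceeds $\delta_j$, and otherwise it follows from \eqref{frac} and Lemma \ref{equi}. Thus $N(s_j)\ge N(t_1)e^{(s_j-t_1)/3}$. As $\delta_j\le1$, we obtain
\[
\sum_{j<n}\delta_jN(s_j)^{-1/3}\le N(t_1)^{-1/3}\sum_{j<n}\delta_je^{-(s_j-t_1)/9}\le CN(t_1)^{-1/3}.
\]
Summing the first inequality in \eqref{step} now proves \eqref{mainineq}.

Next let $2\le N(t_1)<N_0$. Then $K''\ge\frac14$ on $[t_1,t_2]$, so $D(s+12,3)>1$ whenever $[s,s+24]\subset[t_1,t_2]$. Lemma \ref{key} gives $h(s+24)-h(s)>c_0/N(s)$, and hence $N(s+24)>N(s)+c_0$. So within a time bounded by an absolute constant, either the interval ends or $N$ reaches $N_0$ and the first case applies. This proves $h(t_2)-h(t_1)\ge\frac12(t_2-t_1)-C$. Since $N(t_1)<N_0$, inequality \eqref{mainineq} follows with a larger constant.

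The Poisson family satisfies the assumptions for $\lambda_1\ge1$ by \cite[Lemma 1]{bmmr}, so \eqref{poi} shows that the coefficient cannot be increased.
\end{proof}

\begin{corollary}\label{cor}
Let $R=\infty$, and let $H_\infty$ be non-decreasing on some half-line $[\lambda_0,\infty)$. Then $H_\infty(\lambda)-\frac12\log\lambda$ has a limit in $(-\infty,+\infty]$ as $\lambda\to\infty$. Moreover, there is $c>0$ such that, for all large $\lambda$ and all $\alpha\in(0,\infty]$,
\[
H_\alpha(\lambda)\ge\tfrac12\log(c\lambda),\qquad m(\lambda)\ge c\lambda,\qquad Z(\lambda)\ge e^{c\lambda}.
\]
\end{corollary}

\begin{proof}
Since $N(\log\lambda_0)>1$, by \eqref{var} the function $K''$ is bounded away from zero on $[\log\lambda_0,\infty)$. So there is a fixed $u$ with $D(t,u)>1$ for all large $t$. As in the last proof, Lemma \ref{key} then gives $N(t)\to\infty$. By Theorem \ref{main}, for every large $s$,
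\[
\liminf_{t\to\infty}\Bigl(h(t)-\frac t2\Bigr)\ge h(s)-\frac s2-CN(s)^{-1/3}.
\]
Thus the lower limit is not $-\infty$. Letting $s\to\infty$, we see that it equals the upper limit. The bound for $H_\alpha$ follows from $H_\alpha\ge H_\infty$. By \eqref{var}, $K''(t)$ is eventually at least a positive multiple of $e^t$, and two integrations give the other bounds.
\end{proof}

\begin{remark}\label{light}
If $(k!\,a_k)^{1/k}\to0$, then $R=\infty$ and $\log Z(\lambda)=o(\lambda)$. By Corollary \ref{cor}, beyond any $\lambda_0$ there are $\lambda_1<\lambda_2$ with $H_\infty(\lambda_1)>H_\infty(\lambda_2)$. Then $H_\alpha(\lambda_1)>H_\alpha(\lambda_2)$ for all large finite $\alpha$ as well.
\end{remark}

\begin{remark}
Let $Z$ be a transcendental entire function with non-negative coefficients and maximum term $\mu(r)$. Corollary \ref{cor} says that if $Z(r)/\mu(r)$ is eventually non-decreasing, then $Z(r)/\mu(r)\ge c\sqrt r$ and $Z(r)\ge e^{cr}$ for some $c>0$ and all large $r$. Up to the value of $c$, the exponential function attains both bounds.
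\end{remark}

\section{Lower bound for the entropy as a function of the mean}

Call a family \emph{log-concave} if all $a_k$ are positive and $a_k^2\ge a_{k-1}a_{k+1}$ for $k\ge1$. For such families Lemma \ref{lemA1} gives
\begin{equation}\label{upper}
K''\le C_1N^2
\end{equation}
with an absolute constant $C_1$. If $R<\infty$, the ratios $a_{k+1}/a_k$ decrease to $1/R$. Hence $p_{k+1}(\lambda)\ge(\lambda/R)p_k(\lambda)$, and summing a geometric series we get
\begin{equation}\label{finiteR}
\max_kp_k(\lambda)\le1-\lambda/R.
\end{equation}

We first show that a log-concave family is nearly Gaussian wherever its min-entropy is large and nearly constant.

\begin{lemma}\label{gauss}
Fix a log-concave family, $\alpha\in(0,\infty]$ and $\varepsilon>0$. There is $A\ge2$ with the following property. If $N=N(t)\ge A$, $t+A/N<\log R$, and $|h(t+s/N)-h(t)|\le1/A$ for $|s|\le A$, then
\[
K''(t)\le(1+\varepsilon)\frac{N^2}{2\pi}\qquad\text{and}\qquad H_\alpha(e^t)\ge h(t)+\gamma_\alpha-\varepsilon.
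\]
\end{lemma}

\begin{proof}
Suppose that, for each integer $j\ge4$, some $t_j$ satisfies the assumptions with $A=j$ but not the conclusion. Put $N_j=N(t_j)$, $m_j=K'(t_j)$ and
\[
G_j(s)=K(t_j+s/N_j)-K(t_j)-sm_j/N_j,\qquad |s|\le j.
\]
Then $G_j(0)=G_j'(0)=0$. By \eqref{var} and \eqref{upper}, $v_1\le G_j''\le v_2$, where $v_1=1/64$ and $v_2=4C_1$. Passing to a subsequence, we may assume that $G_j\to G$ locally uniformly on $\mathbb R$. The functions $G(s)-v_1s^2/2$ and $v_2s^2/2-G(s)$ are convex and non-negative.

Let $x_{jk}=(k-m_j)/N_j$. Let $U_j$ be the piecewise linear function with $U_j(x_{jk})=-\log(N_jp_k(e^{t_j}))$, extended by $+\infty$ to the left of $x_{j0}$. It is non-negative, lower semicontinuous and, by log-concavity, convex. For $|s|\le j$, its Legendre transform is
\[
U_j^*(s)=\sup_x\bigl(sx-U_j(x)\bigr)=G_j(s)-h(t_j+s/N_j)+h(t_j).
\]
So $U_j^*\to G$ locally uniformly.

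We have $U_j(x)=\sup_s(sx-U_j^*(s))$. The expression under the supremum is concave in $s$, and $G(s)\ge v_1s^2/2$. Hence, for $x$ in a bounded set and large $j$, the supremum may be restricted to a fixed bounded interval. It follows that $U_j\to G^*$ locally uniformly. Taking $s=\pm b$, we also get $U_j(x)\ge b|x|-C_b$ for every $b>0$, all $x$ and all large $j$.

These two facts allow us to pass to the limit in Riemann sums:
\[
e^{G_j(s)}=\frac1{N_j}\sum_ke^{sx_{jk}-U_j(x_{jk})}\longrightarrow\int_{\mathbb R}e^{sx-G^*(x)}\,dx.
\]
By Lemma \ref{lemA2}, $G^*(x)=\pi x^2$. In the same way,
\[
\frac{K''(t_j)}{N_j^2}=\frac1{N_j}\sum_kx_{jk}^2e^{-U_j(x_{jk})}\longrightarrow\frac1{2\pi},
\]
and for $\alpha\ne1,\infty$,
\[
H_\alpha(e^{t_j})-h(t_j)=\frac1{1-\alpha}\log\Bigl(\frac1{N_j}\sum_ke^{-\alpha U_j(x_{jk})}\Bigr)\longrightarrow\gamma_\alpha.
\]
For $\alpha=1$ this difference is $N_j^{-1}\sum_kU_j(x_{jk})e^{-U_j(x_{jk})}\to\frac12$, and for $\alpha=\infty$ it is zero. This contradicts the choice of $t_j$.
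\end{proof}

\begin{theorem}\label{minimum}
Consider a log-concave family, and let $\alpha\in(0,\infty]$. Suppose that $H_\infty$ and $H_\alpha$ are non-decreasing on some interval $[\lambda_0,R)$. Then $m(\lambda)\to\infty$ as $\lambda\to R$, and
\[
\liminf_{\lambda\to R}\Bigl(H_\alpha(\lambda)-\HP_\alpha\bigl(m(\lambda)\bigr)\Bigr)\ge0.
\]
\end{theorem}

\begin{proof}
By Corollary \ref{cor} if $R=\infty$, and by \eqref{finiteR} otherwise, $N(t)\to\infty$ as $t\to\log R$. Since $\xi_\lambda\ge0$ and its largest probability tends to zero, $m(\lambda)\to\infty$.

Fix $\varepsilon>0$ and take $A$ from Lemma \ref{gauss}. By Theorem \ref{main}, we can choose $T_0\ge\log\lambda_0$ such that $N(T_0)\ge A$ and
\begin{equation}\label{back}
N^2(t)\le(1+\varepsilon)N^2(T)e^{t-T},\qquad T_0\le t\le T<\log R.
\end{equation}
Choose $T_0<T_1<\dots$ with $h(T_i)=h(T_0)+i/A$; then $T_i\to\log R$. Call $t$ \emph{flat} if, for some $i\ge0$,
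\[
T_i+A/N(T_i)\le t\le T_{i+1}-A/N(T_i).
\]
Lemma \ref{gauss} applies at every flat point.

Let $E_T$ be the set of points of $[T_0,T]$ that are not flat. The numbers $N(T_i)$ form a geometric progression, so \eqref{upper} gives
\begin{equation}\label{nonflat}
\int_{E_T}K''(t)\,dt\le\sum_{i:\,T_i\le T}\frac{2A}{N(T_i)}\,C_1N^2(T_{i+1})\le C_AN(T),
\end{equation}
where $C_A$ depends only on $A$. At flat points we use Lemma \ref{gauss} and \eqref{back}. Integrating $K''$, we obtain
\[
K'(T)\le K'(T_0)+C_AN(T)+(1+\varepsilon)^2\frac{N^2(T)}{2\pi}.
\]
Therefore, for all $T$ close enough to $\log R$,
\begin{equation}\label{hinf}
h(T)\ge\tfrac12\log\bigl(2\pi K'(T)\bigr)-2\varepsilon.
\end{equation}

Now let $T\to\log R$. For those $T$ with $N(T)\ge K'(T)^{2/3}$, we have $H_\alpha(e^T)\ge\frac23\log K'(T)$, which eventually exceeds $\HP_\alpha(K'(T))$ by \eqref{poi}.

For the remaining $T$, the integral in \eqref{nonflat} is $o(K'(T))$. So $[T_0,T]$ eventually contains a flat point, and the last such point $t$ satisfies $K'(t)=(1-o(1))K'(T)$. In particular, $t\to\log R$. The monotonicity of $H_\alpha$, Lemma \ref{gauss} and \eqref{hinf} give
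\[
H_\alpha(e^T)\ge H_\alpha(e^t)\ge h(t)+\gamma_\alpha-\varepsilon\ge\tfrac12\log\bigl(2\pi K'(T)\bigr)+\gamma_\alpha-3\varepsilon-o(1).
\]
Since $\varepsilon$ is arbitrary, the theorem follows from \eqref{poi}.
\end{proof}

\section{By-product characterisation of the Poisson distribution}

We now determine when \eqref{frac} is an identity. For Bernoulli sums, the mode and the mean differ by at most $1$ \cite{darroch}, so that two-sided property is shared by many families. Its one-sided version turns out to be rigid. Characterisations of a similar flavour, under different hypotheses, are known for the exponential function \cite{mw} and, through medians, for the normal law \cite{lmp}.

\begin{theorem}\label{rigid}
For a power series family with unbounded mean, the following are equivalent:
\begin{enumerate}[label=\textup{\arabic*)}]
\item $0\le H_\infty(\lambda_2)-H_\infty(\lambda_1)\le\log(\lambda_2/\lambda_1)$ whenever $0<\lambda_1<\lambda_2<R$;
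\item $\lfloor m(\lambda)\rfloor$ is a mode for every $\lambda\in(0,R)$;
\item $Z(\lambda)=b\lambda^re^{c\lambda}$ for some $b,c>0$ and some integer $r\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The integer part of a Poisson mean is a mode, so 3) implies 2). Condition 2) gives $h'=\{K'\}$ almost everywhere, and hence 1).

Assume 1). In this proof, constants may depend on the family. Dividing $Z$ by a power of $\lambda$, we may suppose that $a_0>0$. Then $m$ is an increasing bijection of $(0,R)$ onto $(0,\infty)$. Define $\varphi(0)=0$ and $m(\varphi(n))=n$ for integers $n\ge1$.

Since $0\le K'-\nu\le1$, we have $\nu=\lfloor K'\rfloor$ outside a discrete set. By continuity, both $n-1$ and $n$ are modes at $\lambda=\varphi(n)$. Thus all $a_n$ are positive, and
\begin{equation}\label{ratio}
a_{n-1}=\varphi(n)a_n,\qquad n\ge1.
\end{equation}
In particular, the family is log-concave. As $h'\le1$, inequality \eqref{finiteR} rules out $R<\infty$.

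Corollary \ref{cor} gives $N(t)\to\infty$ and $m(\lambda)\ge c\lambda$ for large $\lambda$. Hence $\varphi(n)\le Cn$. Since $h'=\{K'\}\le1$, Lemma \ref{equi} applies for every large $s$ and yields $h(s+\delta)-h(s)\le\frac23\delta$. Iterating as in Theorem \ref{main}, we get $N(t)\le Ce^{2t/3}$ for large $t$. So $N(\log\varphi(n))\le Cn^{2/3}$ for $n\ge1$.

Consider the Markov chain $(X_j)$ that is absorbed at $0$ and has transition probabilities $Q(n,k)=p_k(\varphi(n))$ for $n\ge1$. By the definition of $\varphi$ and by \eqref{ratio},
\[
\sum_kkQ(n,k)=n,\qquad\sum_k\varphi(k)Q(n,k)=\varphi(n).
\]
Thus both $X_j$ and $\varphi(X_j)$ are martingales. For $n\ge1$ the law $Q(n,\cdot)$ has two modes, so its variance is at least $\frac14$ by \eqref{var}. By Lemma \ref{lemA1},
\begin{equation}\label{Qtail}
Q(n,k)\le\exp\Bigl(1-\frac{|k-n|}{Cn^{2/3}}\Bigr).
\end{equation}

Fix $n\ge1$ and $\varepsilon\in(0,1)$, and let $X_0=n$. For an integer $M>n$, put $M'=\lfloor(1+\varepsilon)M\rfloor$, and let $\tau$ be the first time at which $X_j=0$ or $X_j\ge M$. By \eqref{Qtail},
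\[
\eta_M=\max_{1\le i<M}\sum_{k>M'}\bigl(k^2+\varphi(k)\bigr)Q(i,k)
\]
tends to zero faster than any power of $1/M$. Summing over the step at which the chain may jump above $M'$, we get
\begin{equation}\label{over}
\E\bigl[X_{\tau\wedge j}^2+\varphi(X_{\tau\wedge j});\,X_{\tau\wedge j}>M'\bigr]\le\eta_M\,\E(\tau\wedge j).
\end{equation}
Consequently,
\[
\tfrac14\E(\tau\wedge j)\le\E X_{\tau\wedge j}^2\le4M^2+\eta_M\,\E(\tau\wedge j),
\]
and so $\E\tau\le32M^2$ for large $M$. Letting $j\to\infty$ in \eqref{over}, we see that the event $\{X_\tau>M'\}$ contributes $o(1)$, as $M\to\infty$, to both $\E X_\tau$ and $\E\varphi(X_\tau)$.

The stopped martingales are dominated by the integrable variables $M+X_\tau$ and $\varphi(M)+\varphi(X_\tau)$. Hence $\E X_\tau=n$ and $\E\varphi(X_\tau)=\varphi(n)$. Writing $q=P\{X_\tau\ge M\}$, we obtain
\[
Mq\le n\le M'q+o(1),\qquad\varphi(M)q\le\varphi(n)\le\varphi(M')q+o(1).
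\]
With $\kappa=\limsup_{M\to\infty}\varphi(M)/M$, these inequalities give
\[
\frac\kappa{1+\varepsilon}\le\frac{\varphi(n)}n\le(1+\varepsilon)\kappa.
\]
So $\varphi(n)=\kappa n$ for every $n$, and $\kappa=\varphi(1)>0$. By \eqref{ratio}, $Z(\lambda)=a_0e^{\lambda/\kappa}$.
\end{proof}

\section{Examples and sharpness of the assumptions}

First we show that the class in which the Poisson family is extremal is large. The next theorem covers the stationary law of every birth-and-death queue with arrival intensity $\lambda$ and concave service rate $\varphi$. The case $\varphi(k)=k$ is the monotonicity theorem of \cite{bmmr}. The proof combines the sums over consecutive terms used there with the cut criterion of Karlin and Novikoff \cite{kn}.

\begin{theorem}\label{concave}
Let $(\varphi(k))_{k\ge0}$ be a non-decreasing concave sequence with $\varphi(0)=0<\varphi(1)$. Let $a_0=1$ and $a_k=1/(\varphi(1)\cdots\varphi(k))$. Then the family is log-concave, and $H_\alpha$ is strictly increasing on $(0,R)$ for every $\alpha\in(0,\infty]$.
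\end{theorem}

\begin{proof}
Log-concavity holds because $\varphi$ is non-decreasing. Fix $\lambda$ and put $p_{-1}=0$, so that $\varphi(k)p_k=\lambda p_{k-1}$ for $k\ge0$. For $0<y<\max_kp_k$, the set $W=\{k:p_k>y\}$ has the form $\{i,\dots,j\}$, and $\varphi(i)<\lambda<\varphi(j+1)$.

Let $\ell$ be the affine function that agrees with $\varphi$ at $i$ and $j+1$. Its slope $b$ is positive. By concavity, $\varphi\ge\ell$ on $W$ and $\varphi\le\ell$ outside $W$. So the function $g=\mathbf 1_W-P\{\xi_\lambda\in W\}$ satisfies $g\ell\le g\varphi$. Taking expectations, we get
\begin{equation}\label{window}
b\sum_{k\in W}(k-m)p_k\le\lambda\sum_{k\in W}(p_{k-1}-p_k)=\lambda(p_{i-1}-p_j)<0.
\end{equation}
With $y$ close to $\max_kp_k$, this shows that $h'>0$ away from the break points. This settles the case $\alpha=\infty$.

For finite $\alpha$, including $\alpha=1$, we use $\lambda p_k'=(k-m)p_k$ and $\sum_k(k-m)p_k=0$ to write
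\[
\frac{\lambda H_\alpha'(\lambda)}\alpha\sum_kp_k^\alpha
=\sum_k(k-m)p_k\int_{p_k}^1y^{\alpha-2}\,dy
=\int_0^1y^{\alpha-2}\sum_{k:\,p_k\le y}(k-m)p_k\,dy.
\]
Termwise differentiation and Fubini's theorem are justified because $p_k$ decays exponentially in $k$, locally uniformly in $\lambda$. By \eqref{window}, the last sum is positive for $y<\max_kp_k$, and it is zero otherwise. Hence $H_\alpha'>0$.
\end{proof}

\begin{example}
The Conway--Maxwell--Poisson family has $a_k=(k!)^{-\beta}$ with $\beta>0$. By Theorem \ref{concave} and Remark \ref{light}, all its R\'enyi entropies increase in $\lambda$ if and only if $\beta\le1$. For $0<\beta<1$ these laws are not infinitely divisible \cite{gx}.

The same family shows that $H_\infty$ cannot be replaced in Theorem \ref{main} by the entropy of a fixed finite order $\alpha\ne1$. Its mean is $\lambda^{1/\beta}-\frac12+\frac1{2\beta}+o(1)$ as $\lambda\to\infty$, see \cite{gaunt}. The law proportional to $p_k^\alpha$ is of the same type, with parameters $\lambda^\alpha$ and $\alpha\beta$. Therefore
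\[
\lambda H_\alpha'(\lambda)=\frac\alpha{1-\alpha}\left(\frac{\sum_kkp_k^\alpha}{\sum_kp_k^\alpha}-m(\lambda)\right)\longrightarrow\frac1{2\beta}.
\]
So $H_\alpha$ is eventually increasing, but for $\beta>1$ it grows more slowly than $\frac12\log\lambda$.
\end{example}

\begin{example}
Without log-concavity, the entropy may be arbitrarily small compared with the mean. Let $\omega$ be any positive, increasing and unbounded function. We construct a family with $R=\infty$, all $a_k>0$ and all $H_\alpha$ non-decreasing, such that
\[
H_\alpha(j)/\omega(m(j))\to0\quad\text{along the integers $j$, for every }\alpha\in(0,\infty].
\]
Take integers $1=d_1<d_2<\dots$ with $(1-1/i)^{d_i}\le2^{-i}$, and put
\[
Z(\lambda)=\exp\sum_{i\ge1}(\lambda/i)^{d_i}.
\]
Then $\xi_\lambda$ has the law of $\sum_id_i\zeta_i$, where the $\zeta_i$ are independent Poisson variables with means $(\lambda/i)^{d_i}$. Increasing $\lambda$ adds an independent summand, so every $H_\alpha$ is non-decreasing.

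R\'enyi entropy is additive over independent coordinates, and does not increase when a function is applied. Hence, for $j\ge1/\alpha$,
\[
H_\alpha(j)\le b_j+\sum_{i\ge1}\HP_\alpha(2^{-i}),\qquad b_j=\sum_{i\le j}\HP_{1/j}\bigl((j/i)^{d_i}\bigr).
\]
The series converges, since $\HP_\alpha(x)=O(x^{\min(\alpha,1/2)})$ as $x\to0$. The number $b_j$ depends only on $d_1,\dots,d_{j-1}$, whereas $m(j)\ge d_j$. It suffices to choose the $d_j$ successively so that also $\omega(d_j)\ge j(b_j+1)$.
\end{example}

\begin{example}
In condition 1) of Theorem \ref{rigid}, the logarithm cannot be multiplied by $1+\varepsilon$ for any $\varepsilon>0$. Take $\varphi(k)=k+\varepsilon$, $k\ge1$, in Theorem \ref{concave}. This family is not a shifted Poisson family, but
\[
m(\lambda)\le\E\varphi(\xi_\lambda)=\lambda\le\varphi(\nu+1)=\nu+1+\varepsilon,
\]
so $0\le h'\le1+\varepsilon$. Nor can the assumption of unbounded mean be dropped. For $a_k=(k+1)^{-3}$, the mode is $0$ and $m(\lambda)<1$ for all $\lambda<R=1$.
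\end{example}

\appendix
\section{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We claim no novelty for the two lemmas below. Bounds like those in the first are well known, see \cite{bmm}.

\begin{lemma}\label{lemA1}
Let $(p_k)$ be a distribution on the non-negative integers, with variance $V$, mode $\nu$ and $p_\nu=1/N$. Then $V\ge(N^2-1)/12$. If $(p_k)$ is positive and log-concave, then
\[
p_k\le N^{-1}e^{1-|k-\nu|/N}\qquad\text{and}\qquad V\le C_1N^2,
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Adding an independent variable, uniform on $[-\frac12,\frac12]$, gives a density bounded by $1/N$ with variance $V+\frac1{12}$. Among such densities, the uniform one on an interval of length $N$ has the least variance, namely $N^2/12$.

For the second part, let $d=|k-\nu|\ge1$ and $p_k=e^{-y}/N$. Log-concavity between $\nu$ and $k$ gives
\[
N\ge\sum_{i=0}^{d-1}e^{-yi/d}\ge d\int_0^1e^{-yx}\,dx\ge\frac d{1+y}.
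\]
Thus $y\ge d/N-1$, which is the bound for $p_k$. The bound for $V$ follows from $V\le\sum_k(k-\nu)^2p_k$.
\end{proof}

\begin{lemma}\label{lemA2}
Let $0<v_1\le v_2$, and let $G\colon\mathbb R\to\mathbb R$ be such that $G(s)-v_1s^2/2$ and $v_2s^2/2-G(s)$ are convex and non-negative. Suppose that its Legendre transform $G^*$ satisfies
\begin{equation}\label{self}
e^{G(s)}=\int_{\mathbb R}e^{sx-G^*(x)}\,dx,\qquad s\in\mathbb R.
\end{equation}
Then $G(s)=s^2/(4\pi)$ and $G^*(x)=\pi x^2$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the class of all such functions, for the given $v_1$ and $v_2$. By \eqref{self}, each $G\in\mathcal G$ is smooth. We have $G(0)=G'(0)=0$, $v_1\le G''\le v_2$ and $G^*(x)\ge x^2/(2v_2)$. The supremum defining $G^*(x)$ is attained in $|s|\le|x|/v_1$.

By the Arzel\`a--Ascoli and dominated convergence theorems, $\mathcal G$ is compact for locally uniform convergence, and $G''(0)=\int x^2e^{-G^*(x)}dx$ is continuous on $\mathcal G$. A change of variable in \eqref{self} shows that $\mathcal G$ is invariant under the maps
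\[
G(s)\mapsto G(s_0+s)-G(s_0)-sG'(s_0),\qquad s_0\in\mathbb R.
\]

Let $v$ be either the maximum or the minimum of $G''(0)$ on $\mathcal G$, let $G$ attain it, and put $U=G^*$. By invariance, $G''-v$ does not change sign. Since $U''(G'(s))=1/G''(s)$, neither does $U''-1/v$. As $U'(0)=0$, the same is true of $x(U'(x)-x/v)$. Integration by parts gives
\[
\int_{\mathbb R}x\Bigl(U'(x)-\frac xv\Bigr)e^{-U(x)}\,dx=1-\frac{G''(0)}v=0.
\]
Hence $U(x)=x^2/(2v)$, and \eqref{self} at $s=0$ gives $v=1/(2\pi)$. So $G''(0)=1/(2\pi)$ throughout $\mathcal G$. By invariance, $G''\equiv1/(2\pi)$ for every $G\in\mathcal G$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bmm} S.~G. Bobkov, A.~Marsiglietti and J.~Melbourne. Concentration functions and entropy bounds for discrete log-concave distributions. \emph{Combin. Probab. Comput.}, 31:54--72, 2022.

\bibitem{bmr} I.~Bodnarchuk, Yu.~Mishura and K.~Ralchenko. Properties of the Shannon, R\'enyi and other entropies: dependence in parameters, robustness in distributions and extremes. arXiv:2411.15817, 2024.

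\bibitem{bmmr} V.~Braiman, A.~Malyarenko, Yu.~Mishura and Ye.~A. Rudyk. Properties of Shannon and R\'enyi entropies of the Poisson distribution as the functions of intensity parameter. \emph{Nonlinear Anal. Model. Control}, 29(4):802--815, 2024. Numbering as in arXiv:2403.08805.

\bibitem{ch} J.~Clunie and W.~K. Hayman. The maximum term of a power series. \emph{J. Analyse Math.}, 12:143--186, 1964.

\bibitem{darroch} J.~N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35:1317--1321, 1964.

\bibitem{evans} R.~J. Evans, J.~Boersma, N.~M. Blachman and A.~A. Jagers. The entropy of a Poisson distribution: Problem 87-6. \emph{SIAM Rev.}, 30:314--317, 1988.

\bibitem{fmmr} D.~Finkelshtein, A.~Malyarenko, Yu.~Mishura and K.~Ralchenko. Entropies of the Poisson distribution as functions of intensity: ``normal'' and ``anomalous'' behavior. \emph{Methodol. Comput. Appl. Probab.}, 27:45, 2025. Numbering as in arXiv:2411.16913.

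\bibitem{gaunt} R.~E. Gaunt, S.~Iyengar, A.~B. Olde Daalhuis and B.~Simsek. An asymptotic expansion for the normalizing constant of the Conway--Maxwell--Poisson distribution. \emph{Ann. Inst. Statist. Math.}, 71:163--180, 2019.

\bibitem{gx} X.~Geng and A.~Xia. When is the Conway--Maxwell--Poisson distribution infinitely divisible? arXiv:2011.04852, 2020.

\bibitem{johnson} O.~Johnson. Log-concavity and the maximum entropy property of the Poisson distribution. \emph{Stochastic Process. Appl.}, 117:791--802, 2007.

\bibitem{kn} S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.}, 13:1251--1279, 1963.

\bibitem{lmp} G.~Letac, L.~Mattner and M.~Piccioni. The median of an exponential family and the normal law. \emph{Statist. Probab. Lett.}, 133:38--41, 2018.

\bibitem{mw} J.~Miles and J.~Williamson. A characterization of the exponential function. \emph{J. London Math. Soc. (2)}, 33:110--116, 1986.

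\bibitem{rasa} I.~Ra\c{s}a. Complete monotonicity of some entropies. arXiv:1606.05520, 2016.

\bibitem{wang} H.~Wang. The sharp R\'enyi and Tsallis threshold in the Shepp--Olkin concavity problem. arXiv:2609.27433, 2026.

\end{thebibliography}

\end{document}
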